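# THE EXACT PHASE TRANSITION OF SPARSE RECOVERY AND NON-STATIONARY BLIND DEMODULATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we determine how many measurements $\ell_{2,1}$ norm minimization needs to recover a sparse signal whose atoms are modulated by different unknown waveforms. The dictionary is an $N\times M$ Gaussian matrix, $J$ atoms are active, and the waveforms lie in a deterministic real or complex subspace of dimension $K$. We identify a number $\rho_*$, computed from the subspace and the waveforms, such that recovery succeeds when $\rho_*$ is below one and fails when it is above one. The result is non-asymptotic. It allows $M$ to be superpolynomial in $J$ and, for subspaces such as the DFT, allows the same for $K$. For these subspaces and random waveforms, the transition is that of a fully Gaussian sensing matrix, at order $J(K+\log(M/J))$. Other waveforms can raise it by a factor approaching $K$. Recovery is stable under noise up to the transition. The proof rests on a dimension-free decoupling inequality.

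**Index Terms—** Sparse recovery, blind demodulation, phase transition, dual certificate, $\ell_{2,1}$ norm minimization

## 1. INTRODUCTION

### 1.1. Motivation

In blind deconvolution [1], self-calibration [2] and blind super-resolution [3], a signal is observed after multiplication by unknown waveforms. Xie, Wakin and Tang [4] studied the non-stationary model

$$y=\sum_{j=1}^M c_j\,\mathrm{diag}(Bh_j)\,a_j. \tag{1.1}$$

Here the $a_j$ are the columns of an $N\times M$ Gaussian dictionary $A$, the $N\times K$ matrix $B$ is known, and only $J$ of the $c_j$ are non-zero. They proved that $\ell_{2,1}$ norm minimization is exact once $N\gtrsim\mu_{max}^2KJ\log(MN)\log^2N$, where $\mu_{max}$ is the coherence of $B$.

This sufficient condition does not say where the method actually stops working, whether the log factors are needed, or whether the waveforms matter. For a sensing matrix with independent Gaussian entries, such questions have complete answers [5, 6, 7]. Those answers rely on rotation invariance. The lifted $N\times KM$ sensing matrix of (1.1) is not rotation invariant, and it contains only $NM$ independent random variables.

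### 1.2. Contributions and Related Work

We locate the phase transition of (1.1), prove that recovery is stable up to it, and evaluate it in closed form in the main cases. For example, take the DFT subspace and random waveforms. If $J$ exceeds a power of $\log(MN)$ and $K\gg\log(eM/J)$, the transition is at

$$N=(2-J/M)\,KJ.$$

In the very sparse regime, the convex program therefore needs two measurements per degree of freedom, with no log factor.

Earlier guarantees for this model and its relatives [1–4, 8, 9, 10] have unspecified constants and log factors. Sharp analyses of convex programs usually use the convex Gaussian min-max theorem [11], which has been extended to several independent blocks [12] and recently to matrix variables [13]. Another route is approximate message passing with matrix iterates [14, 15, 16]. Our equations (2.6) are fixed-point equations of the kind familiar from that literature. To our knowledge, those results fix the number of blocks or columns (here $K$) and take $N$ proportional to $M$, and they have not been used to derive the exact recovery threshold of (1.1). We need neither restriction.

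Our main tool replaces the rows, or the columns, of $A$ one at a time. It is in the spirit of Lindeberg's method and of leave-one-out analysis [17, 18], but it uses only convexity and a Lipschitz gradient. The passage from an inexact certificate to exact recovery is standard [4, 19].

Section 2 defines the threshold. Section 3 states the theorems, Section 4 proves them, and Section 5 concludes.

## 2. PROBLEM FORMULATION

The matrix $B$ and the vectors $h_j$ are real ($r=1$) or complex ($r=2$). In both cases $A$ has independent real standard normal entries, and $a_n'$ denotes its $n$-th row. Let $X_0=[c_1h_1\ \cdots\ c_Mh_M]$ have support $T$, with $|T|=J$, and with $c_j>0$ and $\|h_j\|_2=1$ for $j\in T$. Both $B$ and $X_0$ are fixed before $A$ is drawn. With $\mathcal L(X)=\sum_j\mathrm{diag}(a_j)Bx_j$, the programs of [4] are

$$\text{minimize }\|X\|_{2,1}\quad\text{subject to } y=\mathcal L(X), \tag{2.1}$$

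$$\text{minimize }\|X\|_{2,1}\quad\text{subject to } \|y-\mathcal L(X)\|_2\le\eta. \tag{2.2}$$

Rescaling a measurement does not change (2.1), so **we normalize the rows of $B$ to unit length**. Let $L_-$ and $L_+$ be the extreme eigenvalues of $B^HB$, and put $L=N/K$, so that $L_-\le L\le L_+$. We call $B$ *tight* if $L_-=L_+$.

We regard each column of $X$ as a vector in $\mathbb R^d$, where $d=rK$, and each measurement as a vector in $\mathbb R^r$. All transposes, inner products and covariances are real. Define $P_n\in\mathbb R^{d\times r}$ by $(Bx)(n)=P_n^Tx$. Then

$$P_n^TP_n=I_r,\qquad B^Hu=\sum_nP_nu(n),\qquad \mathcal L^*(\lambda)=\sum_nP_n\lambda(n)a_n'^T.$$

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_*$ for the nuclear norm.

For $\rho>0$, let $\mathcal K_j^\rho=\{h_j\}$ if $j\in T$, and let $\mathcal K_j^\rho$ be the centered ball of radius $\rho$ otherwise. Its support function $f_j^\rho(z)$ is $\langle h_j,z\rangle$ or $\rho\|z\|$, respectively. Put $\mathcal K^\rho=\prod_j\mathcal K_j^\rho$ and $f^\rho(Z)=\sum_jf_j^\rho(z_j)$. The set $\mathcal K^1$ is the subdifferential of the $\ell_{2,1}$ norm at $X_0$. Hence $X_0$ solves (2.1) if and only if $\mathcal L^*(\lambda)\in\mathcal K^1$ for some $\lambda$.

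To motivate the next definition, try $\lambda=\sum_k\mathrm{diag}(a_k)u_k$. The $j$-th column of $\mathcal L^*(\lambda)$ is then $B^Hu_j$ plus an interference term with covariance roughly $\sum_k\Sigma(u_k)$, where

$$\Sigma(u)=\sum_nP_nu(n)u(n)^TP_n^T.$$

We treat the interference as Gaussian and allow $u_j$ to react to it.

**Definition 1.** A *scheme of radius $\rho$* consists of a Gaussian vector $g\sim\mathcal N(0,R)$ in $\mathbb R^d$ and square-integrable random vectors $u_1,\dots,u_M$, jointly distributed with $g$, such that

$$g+B^Hu_j\in\mathcal K_j^\rho\ \text{ almost surely for all }j,\qquad \sum_j\mathbb E\,\Sigma(u_j)\preceq R. \tag{2.3}$$

The *critical radius* $\rho_*\in[0,\infty]$ is the infimum of the radii of all schemes.

Since $\sum_j\mathbb E\|B^Hu_j\|^2\le L_+\mathrm{tr}R$, the triangle inequality shows that every scheme satisfies

$$(\sqrt M-\sqrt{L_+})\sqrt{\mathrm{tr}R}\le\sqrt M\max(1,\rho). \tag{2.4}$$

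The critical radius can also be read from equations for two positive semidefinite $d\times d$ matrices $V$ and $Q$. Write $V_n=P_n^TVP_n$ and $Q_n=P_n^TQP_n$. For $\theta>0$, set $S_n=(\theta I+V_n)^{-1}$ and

$$\begin{gathered}W=I+\sum_nP_nS_nP_n^T,\qquad R=\sum_nP_nS_nQ_nS_nP_n^T,\\ z_j(g)=\arg\max_z\ \langle g,z\rangle-f_j^\rho(z)-\tfrac12z^TWz.\end{gathered} \tag{2.5}$$

With $g\sim\mathcal N(0,R)$, the equations are

$$V=\sum_j\mathbb E\,\nabla z_j(g),\qquad Q=\sum_j\mathbb E\,z_j(g)z_j(g)^T. \tag{2.6}$$

**Proposition 1.** *Let $L_+<M$ and $\rho>0$. For every $\theta>0$, (2.6) has a solution. Every solution satisfies*

$$-\sum_j\mathbb Ef_j^\rho(z_j)=\mathrm{tr}Q+\theta\,\mathrm{tr}R, \tag{2.7}$$

*and $\mathrm{tr}R$ is bounded uniformly in $\theta$. As $\theta\to0$, $\mathrm{tr}Q$ tends to zero if $\rho>\rho_*$ and stays bounded away from zero if $\rho<\rho_*$.*

*Proof.* For $j\in T$ we have $z_j=W^{-1}(g-h_j)$. For $j\notin T$, $z_j=0$ if $\|g\|\le\rho$, and otherwise $z_j=(W+\rho\|z_j\|^{-1}I)^{-1}g$. Each $z_j$ is the gradient of a convex function, and $0\preceq\nabla z_j\preceq I$. It is smooth in $(g,W)$ away from the sphere $\|g\|=\rho$, which is a null set for every centered Gaussian. The right sides $(V',Q')$ of (2.6) are therefore continuous in $(V,Q)$.

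Scale $Q'$ down to trace $2J$ whenever its trace is larger. Brouwer's theorem on $\{0\preceq V\preceq MI,\ Q\succeq0,\ \mathrm{tr}Q\le2J\}$ gives a point with $V=V'$ and $Q\preceq Q'$. Optimality gives $\langle g,z_j\rangle=f_j^\rho(z_j)+z_j^TWz_j$. Gaussian integration by parts gives

$$\sum_j\mathbb E\langle g,z_j\rangle=\mathrm{tr}(VR)=\mathrm{tr}((W-I)Q)-\theta\,\mathrm{tr}R.$$

Consequently,

$$-\sum_j\mathbb Ef_j^\rho(z_j)=\mathrm{tr}Q'+\theta\,\mathrm{tr}R+\mathrm{tr}\big((W-I)(Q'-Q)\big).$$

The left side is at most $\sqrt{J\,\mathrm{tr}Q'}$, so $\mathrm{tr}Q'\le J$ and no rescaling took place. This proves existence. The same calculation proves (2.7) and $\mathrm{tr}Q\le J$ for every solution.

Put $u_j(n)=-S_nP_n^Tz_j$. Then $\sum_j\mathbb E\Sigma(u_j)=R$ and

$$g+B^Hu_j-z_j=g-Wz_j\in\mathcal K_j^\rho.$$

Thus (2.4) holds with $\sqrt J$ added on the right, which bounds $\mathrm{tr}R$. Suppose $\mathrm{tr}Q\to0$ along a sequence. Write $g=R^{1/2}\gamma$ with $\gamma$ standard Gaussian, and pass to a subsequence on which $R$ converges and each $u_j$ converges weakly in $L^2(\gamma)$. By convexity, the limit satisfies (2.3), so $\rho\ge\rho_*$.

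For the other direction we use two facts. Let $\alpha_n=S_nQ_n^{1/2}$, and write $g=\sum_nP_n\alpha_n\xi_n$ with independent $\xi_n\sim\mathcal N(0,I_r)$. For any $r\times r$ matrices $\alpha_n'$, integration by parts gives

$$\sum_j\mathbb E\Big\langle z_j(g),\sum_nP_n\alpha_n'\xi_n\Big\rangle=\sum_n\langle\alpha_n',V_n\alpha_n\rangle. \tag{2.8}$$

Next, if $\sum_j\mathbb E\,u_j'(n)u_j'(n)^T=\alpha_n'\alpha_n'^T$, then under any coupling

$$\Big|\sum_j\mathbb E\langle P_n^Tz_j,u_j'(n)\rangle\Big|\le\|Q_n^{1/2}\alpha_n'\|_*. \tag{2.9}$$

Indeed, the cross-moment matrix has the form $Q_n^{1/2}O\alpha_n'^T$ with $\|O\|\le1$.

Now let $(g',R',u')$ be a scheme of radius $\rho$. Choose the factors $\alpha_n'$ so that $\langle\alpha_n',Q_n^{1/2}\rangle=\|Q_n^{1/2}\alpha_n'\|_*$. Realize $g'$ as $\sum_nP_n\alpha_n'\xi_n$ plus an independent Gaussian vector. Since $V_n\alpha_n=Q_n^{1/2}-\theta\alpha_n$, the two facts give

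$$\sum_j\mathbb Ef_j^\rho(z_j)\ge\sum_j\mathbb E\langle z_j,g'+B^Hu_j'\rangle\ge-\theta\sqrt{\mathrm{tr}R\ \mathrm{tr}R'}.$$

By (2.7), $\mathrm{tr}Q\le\theta\,\mathrm{tr}R'/4$. □

## 3. MAIN RESULTS

Put $\ell=\log(MN)$, and define the peak-to-average power ratio of the waveforms by

$$\nu=\frac dJ\max_n\|P_n^THP_n\|,\qquad H=\sum_{j\in T}h_jh_j^T.$$

For tight $B$ we have $1\le\nu\le d$. Fix $0<\varepsilon<1/2$. The positive constants $C_\varepsilon$ and $c_\varepsilon$ depend only on $\varepsilon$. We make two assumptions.

- **(A1)** $(1+\varepsilon)J\le L_-$, $\ L_+\le(1-\varepsilon)M$, and $L_+\le L_-/\varepsilon$.
- **(A2)** Either $J\ge C_\varepsilon K\ell^5$, or $B$ is tight and $J\ge C_\varepsilon\nu\ell^6$.

The phrase *with high probability* means with probability at least $1-C_\varepsilon e^{-c_\varepsilon L/\ell}$.

**Theorem 3.1.** *(Noiseless case) Assume (A1) and (A2), and let $y=\mathcal L(X_0)$.*

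*(a) If $\rho_*\le1-\varepsilon$, then with high probability $X_0$ is the unique solution of (2.1).*

*(b) If $\rho_*\ge1+\varepsilon$, then with high probability $X_0$ is not a solution of (2.1).*

**Theorem 3.2.** *(Noisy case) Assume (A1), (A2) and $\rho_*\le1-\varepsilon$. With high probability, whenever $\|y-\mathcal L(X_0)\|_2\le\eta$, every solution $\hat X$ of (2.2) satisfies*

$$\|\hat X-X_0\|_F\le C_\varepsilon\sqrt{\frac{\log(eM/L)}{L}}\ \eta. \tag{3.1}$$

For tight $B$, (A1) only says that $N$ stays away from the trivial limits $KJ$ and $KM$. Every basis with $\mu_{max}=1$ in the sense of [4] is tight, including partial DFT and Hadamard matrices. By Forster's theorem [20], any real $B$ with rows in general position can be made tight by a change of basis followed by row normalization.

For tight $B$ in the normalization $B^HB=I$ of [4], the bound (3.1) reads $C_\varepsilon\sqrt{\log(eM/L)}\,\eta$. The bound in [4] is $(C_1+C_2\sqrt J)\eta$.

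We next express the transition in terms of $N$. Let $\chi_d$ be the norm of a standard Gaussian vector in $\mathbb R^d$, and let

$$N_G=\frac1r\min_{x\ge0}\Big\{J(d+x^2)+(M-J)\,\mathbb E(\chi_d-x)_+^2\Big\}. \tag{3.2}$$

This is the threshold for a fully Gaussian sensing matrix [6, 7]. It has order $J(K+\log(M/J))$.

**Theorem 3.3.** *(Location of the transition) Let $B$ be tight, and assume (A1) and (A2). Each of the following holds with high probability.*

*(a) Recovery fails if $N\le(1-\varepsilon)N_G$ and succeeds if $N\ge(1+\varepsilon)\nu N_G$.*

*(b) Let $K\ge C_\varepsilon\nu\log(eM/J)$ and $N_\infty=(2-J/M)KJ$. Recovery fails if $N\le(1-\varepsilon)N_\infty$ and succeeds if $N\ge(1+\varepsilon)N_\infty$.*

*(c) Recovery succeeds if $N\ge C_0J\big(K+\nu\log(eM/J)\big)$, where $C_0$ is an absolute constant.*

If the $h_j$ are independent and uniform on the unit sphere, Bernstein's inequality gives $\nu=1+O(\sqrt{\ell/J})$ with probability tending to one. The transition is then at $N_G$, whether $K$ is small or large.

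The waveforms do matter in general. Let the rows of a real $B$ be the standard basis vectors, each repeated $L$ times, and let $M/J\to\infty$ with $K$ fixed. If every $h_j=K^{-1/2}(1,\dots,1)^T$, then $\nu=1$ and the transition is at $N_G\sim2J\log(M/J)$. If every $h_j$ is the first basis vector, then (2.1) reduces to $\ell_1$ minimization with $L$ equations. The transition is then at $N\sim2KJ\log(M/J)$ [5].

Both halves of Theorem 3.1 come from the following inequality. It bounds a minimum whose variables may depend on all the Gaussian data. In the bound, each block is replaced by independent noise plus a drift that may be chosen after the noise is seen.

**Proposition 2.** *Let $a_1,\dots,a_m\in\mathbb R^p$ and $\gamma_1,\dots,\gamma_m\in\mathbb R^k$ be independent standard Gaussian vectors. Suppose that:*

- *the $\Gamma_i(x,a)$ are bilinear maps into a common Euclidean space;*
- *$\phi\ge0$ is convex with a 1-Lipschitz gradient;*
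- *each $w_i$ is finite, convex and bounded below;*
- *each $\hat x_i$ is a Lipschitz function of $\gamma_i$;*
- *$\mathcal O$ is a non-empty compact convex set of $p\times k$ matrices of spectral norm at most one.*

*For $O\in\mathcal O$, put $e_i(O)=O\gamma_i+\big((I-OO^T)^{1/2}-I\big)a_i$ and*

$$D_i(O)=\mathbb E\,\Gamma_i(\hat x_i,O\gamma_i),\qquad \Delta_i^2=\sup_{O\in\mathcal O}\mathbb E\|\Gamma_i(\hat x_i,e_i(O))\|_2^2.$$

*Then, for $0<\delta\le1$,*

$$\begin{aligned}&\mathbb E\inf_{x_1,\dots,x_m}\Big\{\phi\Big(\sum_i\Gamma_i(x_i,a_i)\Big)+\sum_iw_i(x_i)\Big\}\\&\quad\le\mathbb E\min_{O_1,\dots,O_m\in\mathcal O}\phi\Big(\sum_i\big[(1+\delta)\Gamma_i(\hat x_i,a_i)+D_i(O_i)\big]\Big)+\sum_i\mathbb Ew_i(\hat x_i)+\frac5\delta\sum_i\Delta_i^2.\end{aligned} \tag{3.3}$$

Note that $e_i(O)$ is Gaussian with covariance at most $2OO^T$, because $(1-\sqrt{1-x})^2\le x$ on $[0,1]$.

## 4. PROOFS OF THE MAIN RESULTS

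### 4.1. Proof of Proposition 2

Consider one block, drop its index, and let $\phi$ be any convex function with a 1-Lipschitz gradient. The vector $\xi=\Gamma(\hat x,a)$ is centered. Put

$$\beta=\mathbb E\phi(\xi)-\phi(0),\qquad \beta'=\mathbb E\phi((1+\delta)\xi)-\phi(0).$$

Convexity gives $0\le(1+\delta)\beta\le\beta'$. We also use the standard inequality

$$\tfrac12\|\nabla\phi(v)-\nabla\phi(0)\|_2^2\le\phi(v)-\phi(0)-\langle\nabla\phi(0),v\rangle. \tag{4.1}$$

Choose $O$ to minimize $\langle\nabla\phi(0),D(O)\rangle$, and call the minimum $\mu$. The vector $\tilde D=\Gamma(\hat x,e(O))$ has mean $D(O)$ and second moment at most $\Delta^2$. Smoothness, (4.1) and the Cauchy–Schwarz inequality give

$$\mathbb E\phi(\xi+\tilde D)\le\phi(0)+\beta+\mu+\sqrt{2\beta}\,\Delta+\Delta^2/2.$$

Every drift $D(O')$ has norm at most $\Delta$. So convexity and (4.1) give

$$\mathbb E\min_{O'}\phi\big((1+\delta)\xi+D(O')\big)\ge\phi(0)+\beta'+\mu-\sqrt{2\beta'}\,\Delta.$$

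The first quantity exceeds the second by at most

$$-\delta\beta'/2+2\sqrt{2\beta'}\,\Delta+\Delta^2/2\le5\Delta^2/\delta.$$

The vector $a+e(O)$ has the same distribution as $a$. Substituting it for $a$ and taking $x=\hat x$ yields

$$\mathbb E\inf_x\{\phi(\Gamma(x,a))+w(x)\}\le\mathbb E\phi(\xi+\tilde D)+\mathbb Ew(\hat x).$$

This proves (3.3) for one block.

In general, convert the blocks one at a time from their form on the left of (3.3) to their form on the right. At step $i$, condition on the randomness of all other blocks and minimize over their variables $x_{i'}$ or $O_{i'}$. As a function of the contribution of block $i$, the result is an infimal convolution of $\phi$ with a convex function. It is bounded below, convex, and has a 1-Lipschitz gradient. Apply the one-block inequality to it and sum over $i$. □

### 4.2. Tight Subspaces and Proof of Theorem 3.3

Let $B$ be tight and $J<L<M$. The map

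$$\mathcal T(Q)=\frac1L\sum_nP_nP_n^TQP_nP_n^T$$

preserves the semidefinite order, the trace and the identity. Moreover, $\mathcal T(H)\preceq(\nu J/d)I$. Suppose $g-z_j\in\mathcal K_j^\rho$ for all $j$, and let $Q=\sum_j\mathbb Ez_jz_j^T$. Then $u_j=-Bz_j/L$ defines a scheme provided that

$$\mathcal T(Q)\preceq LR. \tag{4.2}$$

Put $t=(L-J)/(M-J)$ and $\rho_\infty^2=J(1-t)/(L-J)$.

**Lemma 1.** *We have $\rho_*\ge\rho_\infty$. For each $0<\zeta<1$, there is a scheme with $\|R\|\le\nu\,\mathrm{tr}R/d$ and radius*

$$\frac{\rho_\infty}{\sqrt{1-\zeta}}\left(1+2\sqrt{\frac\nu d\log\frac2{\zeta t(1-t)}}\right). \tag{4.3}$$

*Proof.* A scheme of radius $\rho$ with $\mathrm{tr}R=\sigma^2$ satisfies

$$L\sigma^2\ge\sum_j\mathbb E\|B^Hu_j\|^2\ge J(1+\sigma^2)+(M-J)\,\mathbb E(\|g\|-\rho)_+^2. \tag{4.4}$$

For $x\ge0$ we have $(x-\rho)_+^2\ge tx^2-t\rho^2/(1-t)$. Inserting this in (4.4) gives $\rho\ge\rho_\infty$.

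For $0\le\zeta<1$, let $k_\zeta=J+(M-J)\big(t^2+\zeta t(1-t)\big)$, so that $L-k_\zeta=(1-\zeta)(L-J)(1-t)$. The matrix $R_\zeta=\sum_{i\ge1}k_\zeta^{i-1}L^{-i}\mathcal T^i(H)$ satisfies

$$LR_\zeta=\mathcal T(H+k_\zeta R_\zeta),\qquad \mathrm{tr}R_\zeta=\frac J{L-k_\zeta},\qquad \|R_\zeta\|\le\frac\nu d\,\mathrm{tr}R_\zeta. \tag{4.5}$$

For $\zeta>0$, take $R=R_\zeta$ and $p=\zeta^2t^2(1-t)^2/3$. By Gaussian concentration, the event

$$F=\big\{\|g\|>\sqrt{\mathrm{tr}R}+\sqrt{2\|R\|\log(1/p)}\big\}$$

has probability at most $p$. Set $z_j=g-h_j$ for $j\in T$. For $j\notin T$, set $z_j=g$ on $F$ and $z_j=tg$ otherwise. By Cauchy–Schwarz, $\mathbb E[gg^T1_F]\preceq\sqrt{3p}\,R$. Hence $Q\preceq H+k_\zeta R$, and (4.2) holds. For $j\notin T$, $\|g-z_j\|$ is at most (4.3). □

*Proof of Theorem 3.3.* In each case we show that $\rho_*$ is separated from one, and then apply Theorem 3.1 with a smaller $\varepsilon$.

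(a) The function $x\mapsto(\sqrt x-\rho)_+^2$ is convex. The last expectation in (4.4) is thus a symmetric convex function of the eigenvalues of $R$, and it is smallest at $R=\sigma^2I/d$. Multiply (4.4) by $d/\sigma^2$ and put $x=\rho\sqrt d/\sigma$. This gives $N\ge N_G/\max(1,\rho^2)$. Hence $N\le(1-\varepsilon)N_G$ implies $\rho_*^2\ge1/(1-\varepsilon)$.

Conversely, let $\rho^2=1/(1+\varepsilon)$ and let $x>0$ be the minimizer in (3.2). Take $R=(\rho/x)^2I$, and let $g-z_j$ be the projection of $g$ onto $\mathcal K_j^\rho$. Then $\mathcal T(Q)\preceq\big(\nu N_G/(\rho^2K)\big)R$. So (4.2) holds when $N\ge(1+\varepsilon)\nu N_G$.

(b) We have $\rho_\infty=1$ at $N=N_\infty$, and $N\rho_\infty^2$ decreases in $N$. By (A1), $t(1-t)\ge\varepsilon^2J/M$. The claim follows from Lemma 1 with $\zeta$ small.

(c) If $L\ge2J$, then $t\ge J/M$. Lemma 1 with $\zeta=1/2$ bounds $\rho_*^2$ by an absolute constant times $J\big(K+\nu\log(eM/J)\big)/N$. □

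### 4.3. Preliminaries for Theorems 3.1 and 3.2

From now on, $c$, $C$, $c_1$, $C_1$ and $\Lambda$ denote positive constants depending only on $\varepsilon$. We distinguish two cases.

- *Large $K$:* $B$ is tight and $K\ge C_1\nu\ell$. We fix $\zeta$ and $C_1$ so that (4.3) is then at most $(1+\varepsilon/4)\rho_\infty$. Put $\bar\nu=\nu$.
- *Small $K$:* every other case. Put $\bar\nu=K$.

A small $\kappa>0$ will be chosen after these constants. By taking $C_\varepsilon$ large in (A2), we may assume $J\ge\kappa^{-4}\bar\nu\ell^5$. Set $\delta=\kappa/\ell$ and $\tau=\kappa^3/\ell^4$. Then

$$\frac1\delta+\delta^2L+\frac{\tau\ell^2L}\delta+\frac{\bar\nu}\tau+L\sqrt{\frac{\bar\nu\ell}J}\le\frac{C\kappa L}\ell. \tag{4.6}$$

**Lemma 2.** *There is an integer $s\ge cL/\log(eM/L)$, with $s\le L$, such that with probability at least $1-Ce^{-cL}$, all $Z$ and $\lambda$ satisfy*

$$\|Z\|_F\le C\left(\frac{\|\mathcal L(Z)\|}{\sqrt L}+\frac{\|Z_{T^c}\|_{2,1}}{\sqrt s}\right),\qquad \|\lambda\|\le\frac{\Lambda\|\mathcal L^*(\lambda)\|_F}{2\sqrt M}. \tag{4.7}$$

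*Proof.* We use the following bounds of Bandeira, Boedihardjo and van Handel [21, Sections 2.1 and 3.3]. Let $G$ be a centered Gaussian matrix with dimensions at most $n_0$. Let $v^2$ be the norm of the covariance matrix of its entries, and let $\sigma^2=\max(\|\mathbb EG^TG\|,\|\mathbb EGG^T\|)$. With probability at least $1-2e^{-x^2}$, every unit vector $z$ satisfies

$$\lambda_{\min}(\mathbb EG^TG)^{1/2}-E\le\|Gz\|\le\|\mathbb EG^TG\|^{1/2}+E,$$

where $E=\|\mathbb EGG^T\|^{1/2}+C\sqrt{v\sigma}\log^{3/4}(2n_0)+Cvx$ and $C$ is absolute.

The restriction $G$ of $\mathcal L$ to a set $\Omega$ of columns has $v^2=r$, $\mathbb EG^TG=I\otimes B^HB$ and $\mathbb EGG^T=|\Omega|I$. Applying the bounds to $\mathcal L^*$ gives the second inequality in (4.7).

Take $s$ to be a small multiple of $L/\log(eM/L)$. By (A1) and a union bound, all restrictions to $T$ together with at most $s$ further columns have singular values in $[c\sqrt L,C\sqrt L]$. Split $T^c$ into blocks $\Omega_1,\Omega_2,\dots$ of size $s$, in order of decreasing column norm. Then $\sum_{i\ge2}\|Z_{\Omega_i}\|_F\le\|Z_{T^c}\|_{2,1}/\sqrt s$, and

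$$c\sqrt L\,\|Z_{T\cup\Omega_1}\|_F\le\|\mathcal L(Z)\|+C\sqrt L\sum_{i\ge2}\|Z_{\Omega_i}\|_F.$$

The first inequality follows. □

Suppose $\sum_nP_n\alpha_n\alpha_n^TP_n^T\preceq R$. Call row $n$ *light* if $\|R^{-1/2}P_n\alpha_n\|_F^2\le\tau$, where the inverse is taken on the range of $R$. Call it *heavy* otherwise.

**Lemma 3.** *At most $d/\tau$ rows are heavy. Let $\gamma_n\sim\mathcal N(0,I_r)$ be independent, and put $o_n=R^{-1/2}P_n\alpha_n\gamma_n$. With probability at least $1-e^{-3\ell}$,*

$$\max_{n\text{ light}}\|o_n\|^2\le10\tau\ell,\qquad \sum_{n\text{ light}}o_no_n^T\preceq(1+\delta)I. \tag{4.8}$$

*Proof.* The quantities $\|R^{-1/2}P_n\alpha_n\|_F^2$ sum to at most $d$. Except with probability $Ne^{-5\ell}$, every $\|\gamma_n\|^2$ is at most $10\ell$. The correspondingly truncated summands have norm at most $10\tau\ell$ and total mean at most $I$. By the matrix Chernoff bound [22], the norm of their sum exceeds $1+\delta$ with probability at most $d\exp(-\delta^2/(30\tau\ell))=de^{-\ell/(30\kappa)}$. □

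Finally, define

$$\mathsf d_\rho=\min_{\|\lambda\|\le\Lambda}\mathrm{dist}(\mathcal L^*(\lambda),\mathcal K^\rho),$$

with the distance taken in the Frobenius norm. This is a $\Lambda$-Lipschitz function of $A$, and every $Z$ satisfies

$$f^\rho(Z)\ge-\Lambda\|\mathcal L(Z)\|-\mathsf d_\rho\|Z\|_F. \tag{4.9}$$

### 4.4. Proof of Theorems 3.1(a) and 3.2

Let $\rho=1-\varepsilon/2$. There is a scheme of radius $\rho$ with

$$\mathrm{tr}R\le C,\qquad K\|R\|\le C\bar\nu.$$

For small $K$, any scheme of this radius works by (2.4). For large $K$, use Lemma 1. Let $\alpha_n=\big(\sum_j\mathbb Eu_j(n)u_j(n)^T\big)^{1/2}$, so that $\sum_n\|\alpha_n\|_F^2\le C$.

*Step 1: decoupling the rows.* Let $\beta=(1+\delta)^{3/2}$. Apply Proposition 2 to the light rows, with

$$\Gamma_n(x,a)=P_nxa^T,\qquad \hat x_n=\alpha_n\gamma_n,\qquad w_n=0,\qquad \phi=\tfrac12\mathrm{dist}^2(\cdot,\beta\mathcal K^\rho).$$

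Let $\mathcal O$ consist of all $M\times r$ contractions. Then $D_n(O)=P_n\alpha_nO^T$, and Gaussian fourth moments give $\Delta_n^2\le6r\|\alpha_n\|_F^2$. Put

$$\psi(Y)=\min_{O_n}\phi\Big(Y+\sum_{n\text{ light}}D_n(O_n)\Big),\qquad \Xi=(1+\delta)\sum_{n\text{ light}}P_n\alpha_n\gamma_na_n'^T.$$

The range of $\mathcal L^*$ is a subspace and $\beta\ge1$, so

$$\tfrac12\mathbb E\min_\lambda\mathrm{dist}^2(\mathcal L^*(\lambda),\mathcal K^\rho)\le\mathbb E\psi(\Xi)+C/\delta. \tag{4.10}$$

Given the $\gamma_n$, the columns of $\Xi$ are independent centered Gaussians. On the event (4.8), their covariance is at most $\beta^2R$. Let $G$ have independent $\mathcal N(0,R)$ columns. Since $\psi$ is convex, Jensen's inequality bounds the conditional mean of $\psi(\Xi)$ on this event by $\mathbb E\psi(\beta G)$. The complementary event contributes at most $CMe^{-3\ell/2}$, because $\psi(Y)\le\|Y\|_F^2+\beta^2J$. Thus $\mathbb E\psi(\Xi)\le\mathbb E\psi(\beta G)+C$.

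*Step 2: using the scheme.* The function $\psi$ is half the squared distance to a compact convex set. Its gradient is 1-Lipschitz, and $Z=\nabla\psi(\beta G)$ satisfies

$$\psi(\beta G)=\beta\langle G,Z\rangle-\beta f^\rho(Z)-\sum_{n\text{ light}}\|Z^TP_n\alpha_n\|_*-\tfrac12\|Z\|_F^2.$$

Let $Q=\mathbb EZZ^T$, $q=\mathrm{tr}Q$ and $m_n=\|Q^{1/2}P_n\alpha_n\|_*$. Couple $u_j$ to the $j$-th column of $G$ as it is coupled to $g$ in the scheme. By (2.3) and (2.9), $\mathbb E[\langle G,Z\rangle-f^\rho(Z)]\le\sum_nm_n$. Therefore

$$\mathbb E\psi(\beta G)\le(\beta-1)\sum_nm_n+\sum_{n\text{ heavy}}m_n+\sum_{n\text{ light}}\big(m_n-\mathbb E\|Z^TP_n\alpha_n\|_*\big)-\frac q2. \tag{4.11}$$

Cauchy–Schwarz gives $\sum_nm_n\le C\sqrt{Lq}$. Also $\sum_nm_n^2\le r\,\mathrm{tr}(QR)\le r\|R\|q$, so the heavy rows contribute at most $C\sqrt{\bar\nu q/\tau}$.

For the third sum, write $|Y|=(Y^TY)^{1/2}$ and $U=|Z^TP_n\alpha_n|$. The map $Y\mapsto|Y|$ is $\sqrt2$-Lipschitz in the Frobenius norm [23]. The Gaussian Poincaré inequality, applied to the $r^2\le4$ entries of $U$, gives

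$$\mathbb EU^2\preceq(\mathbb EU)^2+C\|\alpha_n\|^2\|R\|I.$$

Hence $m_n=\mathrm{tr}(\mathbb EU^2)^{1/2}\le\mathbb E\,\mathrm{tr}U+C\|\alpha_n\|\sqrt{\|R\|}$. The third sum is thus at most $C\sqrt{N\|R\|}\le C\sqrt{L\bar\nu}$. Maximizing over $q$ in (4.11) and using (4.6), we obtain

$$\mathbb E\psi(\beta G)\le C\big(\delta^2L+\bar\nu/\tau+\sqrt{L\bar\nu}\big)\le C\kappa L/\ell\le C\kappa s.$$

*Step 3: exact and stable recovery.* The left side of (4.10) is now at most $C\kappa s$. Markov's inequality and the second bound in (4.7) show that the median of $\mathsf d_\rho$ is at most $C\sqrt{\kappa s}$. By Gaussian concentration, $\mathsf d_\rho\le C\sqrt{\kappa s}$ with probability at least $1-e^{-c\kappa s}$.

Work on this event and on (4.7). Let $\hat X$ solve (2.2), and now put $Z=\hat X-X_0$. Then

$$0\ge\|\hat X\|_{2,1}-\|X_0\|_{2,1}\ge f^1(Z)=f^\rho(Z)+\frac\varepsilon2\|Z_{T^c}\|_{2,1}.$$

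By (4.9), $\|Z_{T^c}\|_{2,1}\le C\|\mathcal L(Z)\|+C\sqrt{\kappa s}\,\|Z\|_F$. Insert this in (4.7). For $\kappa$ small, the last term is absorbed into the left side, leaving $\|Z\|_F\le C\|\mathcal L(Z)\|/\sqrt s$. Since $\|\mathcal L(Z)\|\le2\eta$, this proves (3.1). The case $\eta=0$ is Theorem 3.1(a). □

### 4.5. Proof of Theorem 3.1(b)

*Step 1: a model of a descent direction.* Let $\rho=1+\varepsilon/2$. We construct matrices $\alpha_n$ and Lipschitz maps $z_j$. Given these, write

$$R=\sum_nP_n\alpha_n\alpha_n^TP_n^T,\qquad V=\sum_j\mathbb E\nabla z_j(g),\qquad Q=\sum_j\mathbb Ez_jz_j^T,$$

where $g\sim\mathcal N(0,R)$. We require $q=\mathrm{tr}Q>0$ and the following properties.

1. $\sum_n\|Q_n^{1/2}-V_n\alpha_n\|_F^2\le q$.
2. $\sum_j\mathbb Ef_j^\rho(z_j)\le0$.
3. With $\bar q=\bar\nu q/K$, we have $\mathrm{tr}Q_n\le\bar q$. Moreover, each $\|P_n^T(z_j-\mathbb Ez_j)\|$ is bounded by the norm of a centered Gaussian vector with second moment at most $\bar q/J$.

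For small $K$, take a solution of (2.6) and $\alpha_n=S_nQ_n^{1/2}$. The sum in property 1 equals $\theta^2\mathrm{tr}R$. Since $\rho<\rho_*$, Proposition 1 gives property 1 for small $\theta$. Property 2 follows from (2.7). The formulas for $z_j$ give $\|z_j-\mathbb Ez_j\|\le\|W^{-1}g\|$ and $J\,\mathbb E\|W^{-1}g\|^2\le q$. As $\bar q=q$ here, property 3 follows.

For large $K$, take $R=R_0$ from (4.5). Set $z_j=g-h_j$ on $T$ and $z_j=tg$ off $T$. Then $V=LI$ and $Q=H+k_0R$. The choice $\alpha_n=Q_n^{1/2}/L$ reproduces $R$ and makes the sum in property 1 vanish. Property 3 follows from (4.5), the definition of $\nu$, and $k_0\ge J$. Finally, $\rho_\infty\ge(1+\varepsilon)/(1+\varepsilon/4)\ge\rho$, so

$$\sum_j\mathbb Ef_j^\rho(z_j)\le-J+\rho(L-J)\sqrt{\mathrm{tr}R}=-J+J\rho/\rho_\infty\le0.$$

Multiplying all $z_j$ by a positive constant preserves the three properties. We may therefore assume $q=1$, and then $\bar q\le2$.

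*Step 2: the size of the descent.* Let $m=\sum_{j\notin T}\mathbb E\|z_j\|$. Use (2.8) with $\alpha_n'=Q_n^{1/2}$. Write $g'=\sum_nP_n\alpha_n'\xi_n$ and $\sigma^2=\mathbb E\|g'\|^2=\sum_n\mathrm{tr}Q_n\ge L_-$. Property 1 gives

$$\sigma^2-\sigma\le\sum_j\mathbb E\langle z_j,g'\rangle\le\sigma\sqrt J+C\sigma\sqrt\ell\,m+\sigma.$$

For the upper bound we used Cauchy–Schwarz on $T$. Off $T$, we split according to whether $\|g'\|\le C\sigma\sqrt\ell$ and used Cauchy–Schwarz on the tail. By (A1), $m\ge c\sqrt{L/\ell}$. Property 2 now gives

$$\sum_j\mathbb Ef_j^1(z_j)\le-\frac{\varepsilon m}2\le-b,\qquad b:=c_1\sqrt{L/\ell}.$$

*Step 3: decoupling the columns.* Let $\omega=b/(2\Lambda^2)$. Apply Proposition 2 with $\phi=\frac12\|\cdot\|^2$ and

$$\Gamma_j(x,a)=\mathrm{diag}(a)Bx,\qquad \hat x_j=z_j(R^{1/2}\gamma_j),\qquad w_j(x)=\omega\Big(f_j^1(x)+\frac b2\|x\|^2\Big).$$

Let $\mathcal O$ consist of the $N\times d$ contractions whose rows have squared norm at most $10\tau\ell$. Step 2 gives $\sum_j\mathbb Ew_j(\hat x_j)\le-\omega b/2$.

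Each entry of $e_j(O)$ is Gaussian with variance at most $20\tau\ell$. By property 3, $\mathbb E\|P_n^Tz_j\|^4\le C$. Truncating the entries of $e_j(O)$ at $C\sqrt\ell$ standard deviations gives

$$\sum_j\Delta_j^2\le C\tau\ell\sum_{j,n}\big(\ell\,\mathbb E\|P_n^Tz_j\|^2+e^{-2\ell}\big)\le C\tau\ell^2L.$$

It remains to bound the first term on the right of (3.3). Let $\hat Q_n=\sum_jP_n^T\hat x_j\hat x_j^TP_n$. Given the $\hat x_j$, the entries of $\sum_j\Gamma_j(\hat x_j,a_j)$ are independent Gaussians with covariances $\hat Q_n$. We may write them as $\hat Q_n^{1/2}\gamma_n'$, where the $\gamma_n'$ are independent standard Gaussians, independent of the $\hat x_j$.

Write $P_n^T\hat x_j=\bar v_j+\tilde v_j$, where $\bar v_j$ is the mean. Independence, property 3 and truncation give

$$\mathbb E\|\hat Q_n-Q_n\|_F^2\le C\sum_j\big(\|\bar v_j\|^2\,\mathbb E\|\tilde v_j\|^2+\mathbb E\|\tilde v_j\|^4\big)\le\frac{C\bar q}J\big(\ell\,\mathrm{tr}Q_n+Me^{-2\ell}\big).$$

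The Powers–Størmer inequality [24] states that $\|\hat Q_n^{1/2}-Q_n^{1/2}\|_F^2\le\|\hat Q_n-Q_n\|_*$. Summing over $n$ with Cauchy–Schwarz, we get

$$\sum_n\mathbb E\|\hat Q_n^{1/2}-Q_n^{1/2}\|_F^2\le CL\sqrt{\bar\nu\ell/J}. \tag{4.12}$$

Apply Lemma 3 to the $\gamma_n'$. On the event (4.8), let $O$ have $n$-th row $-o_n^T/(1+\delta)$ for light $n$, and zero rows for heavy $n$. Outside this event, let $O=0$. In both cases $O\in\mathcal O$, and we use it for every $j$.

Integration by parts gives $\sum_j\mathbb E\hat x_j\gamma_j^T=VR^{1/2}$. On (4.8), a light entry of the argument of $\phi$ therefore equals

$$\Big((1+\delta)\hat Q_n^{1/2}-\frac{V_n\alpha_n}{1+\delta}\Big)\gamma_n'.$$

By property 1 and (4.12), the light entries have total mean square at most $C\big(1+\delta^2L+L\sqrt{\bar\nu\ell/J}\big)$. The heavy entries contribute at most $C\bar qd/\tau\le C\bar\nu/\tau$. The complement of (4.8) contributes at most $CLe^{-3\ell/2}$. Using (4.6), we conclude that

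$$\mathbb E\inf_Z\Big\{\tfrac12\|\mathcal L(Z)\|^2+\omega f^1(Z)+\tfrac12\omega b\|Z\|_F^2\Big\}\le C\kappa b^2-\frac{\omega b}2. \tag{4.13}$$

*Step 4: no certificate exists.* By (4.9), the infimum in (4.13) is at least

$$-\frac{\omega^2\Lambda^2}2-\frac{\omega\,\mathsf d_1^2}{2b}=-\frac{\omega b}4-\frac{\omega\,\mathsf d_1^2}{2b}.$$

For $\kappa$ small, it follows that $\mathbb E\,\mathsf d_1^2\ge b^2/4$. The variance of $\mathsf d_1$ is at most $\Lambda^2$, so $\mathbb E\,\mathsf d_1\ge b/3$. Gaussian concentration gives $\mathbb P(\mathsf d_1=0)\le e^{-cL/\ell}$.

If $X_0$ solves (2.1), then $\mathcal L^*(\lambda)\in\mathcal K^1$ for some $\lambda$. On the event (4.7), this $\lambda$ has norm at most $\Lambda$, so $\mathsf d_1=0$. Hence $X_0$ solves (2.1) with probability at most $Ce^{-cL/\ell}$. □

## 5. CONCLUSION

We have shown that $\ell_{2,1}$ norm minimization for non-stationary blind demodulation has a sharp transition at $\rho_*=1$, and that recovery is stable up to this transition. For tight subspaces, the transition lies at or above that of a fully Gaussian sensing matrix. The two coincide when the waveform power is evenly spread, while concentrated waveforms can cost a factor approaching $K$. Our theorems do not cover bounded $J$, peak-to-average ratios comparable to $J$, or matrices $B$ that violate (A1). The exact transition in these regimes, and for Fourier dictionaries, is left open.

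## 6. REFERENCES

[1] A. Ahmed, B. Recht, and J. Romberg, "Blind deconvolution using convex programming," *IEEE Transactions on Information Theory*, vol. 60, 2014.

[2] S. Ling and T. Strohmer, "Self-calibration and biconvex compressive sensing," *Inverse Problems*, vol. 31, 2015.

[3] D. Yang, G. Tang, and M. B. Wakin, "Super-resolution of complex exponentials from modulations with unknown waveforms," *IEEE Transactions on Information Theory*, vol. 62, 2016.

[4] Y. Xie, M. B. Wakin, and G. Tang, "Sparse recovery and non-stationary blind demodulation," in *IEEE ICASSP*, 2019.

[5] D. L. Donoho and J. Tanner, "Counting faces of randomly projected polytopes when the projection radically lowers dimension," *Journal of the American Mathematical Society*, vol. 22, 2009.

[6] M. Stojnic, "Optimality of $\ell_2/\ell_1$-optimization block-length dependent thresholds," arXiv:1304.0001, 2013.

[7] D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp, "Living on the edge: Phase transitions in convex programs with random data," *Information and Inference*, vol. 3, 2014.

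[8] Y. Xie, M. B. Wakin, and G. Tang, "Simultaneous sparse recovery and blind demodulation," arXiv:1902.05023, 2019.

[9] Y. Xie, M. B. Wakin, and G. Tang, "Support recovery for sparse signals with unknown non-stationary modulation," arXiv:1910.13104, 2019.

[10] A. Flinth, "Sparse blind deconvolution and demixing through $\ell_{1,2}$-minimization," *Advances in Computational Mathematics*, vol. 44, 2018.

[11] C. Thrampoulidis, S. Oymak, and B. Hassibi, "Regularized linear regression: A precise analysis of the estimation error," in *Conference on Learning Theory*, 2015.

[12] D. Akhtiamov, D. Bosch, R. Ghane, K. N. Varma, and B. Hassibi, "A novel Gaussian min-max theorem and its applications," arXiv:2402.07356, 2024.

[13] "A convex Gaussian min-max theorem for matrix variables," arXiv:2612.44434.

[14] A. Javanmard and A. Montanari, "State evolution for general approximate message passing algorithms, with applications to spatial coupling," *Information and Inference*, vol. 2, 2013.

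[15] B. Loureiro, G. Sicuro, C. Gerbelot, A. Pacco, F. Krzakala, and L. Zdeborová, "Learning Gaussian mixtures with generalized linear models: Precise asymptotics in high-dimensions," in *NeurIPS*, 2021.

[16] N. Tan and R. Venkataramanan, "Mixed regression via approximate message passing," *Journal of Machine Learning Research*, vol. 24, 2023.

[17] S. Oymak and J. A. Tropp, "Universality laws for randomized dimension reduction, with applications," *Information and Inference*, vol. 7, 2018.

[18] N. El Karoui, "On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators," *Probability Theory and Related Fields*, vol. 170, 2018.

[19] E. J. Candès and Y. Plan, "A probabilistic and RIPless theory of compressed sensing," *IEEE Transactions on Information Theory*, vol. 57, 2011.

[20] J. Forster, "A linear lower bound on the unbounded error probabilistic communication complexity," *Journal of Computer and System Sciences*, vol. 65, 2002.

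[21] A. S. Bandeira, M. T. Boedihardjo, and R. van Handel, "Matrix concentration inequalities and free probability," *Inventiones Mathematicae*, vol. 234, 2023.

[22] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Foundations of Computational Mathematics*, vol. 12, 2012.

[23] H. Araki and S. Yamagami, "An inequality for Hilbert-Schmidt norm," *Communications in Mathematical Physics*, vol. 81, 1981.

[24] R. T. Powers and E. Størmer, "Free states of the canonical anticommutation relations," *Communications in Mathematical Physics*, vol. 16, 1970.
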